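# Towards the Exact Order of Value Factorization in Cooperative Multi-Agent Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative multi-agent Q-learning scales by building the joint value from terms that each involve few agents. Such learners can diverge offline, and existing optimality guarantees rely on a complete function class or on structure in the task. In this paper, we determine the order of factorization that an arbitrary task requires. We keep the least-squares fit and replace the greedy maximum by a top eigenvalue. The resulting iteration is a $\gamma$-contraction for every task and every data distribution. When the data come from independently acting agents, order $(2+o(1))\ln C$ suffices to match every decentralized policy with concentrability at most $C$, whatever the number of agents. The constant 2 is exact: slightly below this order, no use of the fitted values can be guaranteed to improve on the behavior policy. Finally, a finite-sample version runs in quasi-polynomial time, and its exponent is optimal up to a constant if learning sparse parities with noise is hard.

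## 1 Introduction

A team of $n$ agents has exponentially many joint actions. Value factorization avoids enumerating them by restricting the joint action-value function. VDN [2] adds one term per agent, coordination graphs [3, 4] add terms for pairs, and a factorization of *order* $k$ allows terms for any $k$ agents. Choosing this order is the basic trade-off between scalability and expressiveness.

Wang, Ren, Han, Ye and Zhang [1] analyzed the two ends of the trade-off through fitted Q-iteration (FQI). At order one, they derived the update in closed form and showed that it can diverge on uniformly explored data. For a complete class, they proved convergence to the optimum, but that class is as large as the joint table. They listed higher-order factorization, poorly explored datasets and computationally efficient learning as future directions.

These directions share one question: **if nothing is assumed about the task, what order of factorization is enough?** Order $n$ seems unavoidable, since a general value function is far from every low-order function. We show that the answer depends on how far a good policy lies from the data, and need not grow with $n$.

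Our contributions are the following.

1. We introduce *spectral maximization*. With it, factorized FQI converges globally on any data distribution, evaluates its final policy exactly, and does at least as well as the behavior policy (Theorem 1). With greedy maximization, every order below $n$ can diverge (Proposition 1).
2. We prove a sharp threshold. Order $(2+o(1))\ln C$ is necessary and sufficient for competing with all decentralized policies of concentrability at most $C$ (Theorems 2 and 3).
3. We give an offline algorithm for arbitrary tasks with running time $\mathrm{poly}(|\mathcal S|)\,(n|\mathcal A|)^{O(\log(CH/\varepsilon))}$, where $H$ is the horizon and $\varepsilon$ the accuracy. We also prove a matching conditional lower bound (Theorems 4 and 5).
4. We extend the guarantee to function approximation over states. Only the excess risk of the regression enters the bound, and the error of the factorization itself does not (Theorem 6).

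## 2 Related Work

QMIX [5] and QPLEX [6] enlarge the additive class while keeping greedy selection decentralized. Castellini et al. [7] compare factorization orders experimentally. Dou, Kuba and Yang [8] characterize the games whose Bellman backups are additive, and analyze FQI both in those games and with an extra projection step. Recent work studies suboptimal stable points [9] and practical ways to stabilize offline training [10].

In offline RL, pessimism allows a learner to compete with any covered policy [11]. Tabular pessimism needs individual joint actions to recur in the data, which may never happen when many agents randomize. Offline multi-agent theory has mostly targeted equilibria [12, 13]. The closest work is that of Zhan et al. [14], who efficiently learn coarse correlated equilibria of general-sum games. They *assume* low-order rewards and decoupled transitions. We treat cooperative tasks, make neither assumption, and compare with the best covered decentralized policy. We know of no earlier result that identifies the order needed for arbitrary tasks.

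## 3 Notations and Preliminaries

### 3.1 Multi-Agent Markov Decision Process (MMDP)

There are $n\ge2$ agents, each with $A\ge2$ actions, and a finite or countable state space $\mathcal S$. A joint action $\mathbf a$ at state $s$ produces a reward $R\in[0,1]$ with mean $r(s,\mathbf a)$, and a next state $s'\sim P(\cdot|s,\mathbf a)$. Both $r$ and $P$ are arbitrary. The initial distribution is $\rho_0$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

A policy draws a joint action given the state and possibly the time. Its return is $J(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tR_t\in[0,1]$, and $\rho^\pi$ is its normalized discounted occupancy. We call $\pi$ *decentralized* if $\pi(\mathbf a|s)=\prod_i\pi_i(a_i|s)$. Write

$$y^V(s,\mathbf a)=r(s,\mathbf a)+\gamma\,\mathbb E_{s'}V(s'),\qquad (\mathcal T^\pi V)(s)=\mathbb E_{\mathbf a\sim\pi(\cdot|s)}\,y^V(s,\mathbf a).$$

For stationary $\pi$ and bounded $V$, telescoping gives

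$$J(\pi)-(1-\gamma)\mathbb E_{\rho_0}V=\mathbb E_{s\sim\rho^\pi}\big[(\mathcal T^\pi V-V)(s)\big].\tag{1}$$

**Why MMDP?** In the rich-observation model of [1], every agent's observation determines the latent state. We work with that state directly, which isolates the difficulty caused by joint actions.

### 3.2 Offline Data and Coverage

Transitions $(s,\mathbf a,R,s')$ are drawn with $(s,\mathbf a)\sim p_D$, where $p_D(s,\mathbf a)=\nu(s)\mu(\mathbf a|s)$ and $\nu>0$. The *concentrability* of $\pi$ is

$$C(\pi)=\sup_{s,\mathbf a}\rho^\pi(s,\mathbf a)/p_D(s,\mathbf a).$$

Our optimality results use the data assumption of [1], without its requirement of full support.

**Assumption 1 (Decentralized Data Collection).** The behavior policy $\mu$ is decentralized.

### 3.3 Centralized Training with Decentralized Execution

Our learned policies may correlate the agents' actions. They are executed with a common random seed: each agent computes the same joint action and plays its own coordinate. Fixing the seed during training gives deterministic, time-dependent individual policies with the same expected return. No communication is needed during execution.

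## 4 Factorized Fitted Q-Iteration with Spectral Maximization

Let $\mathcal Q_k$ be the space of functions of order at most $k$:

$$\mathcal Q_k=\Big\{\mathbf a\mapsto\sum_{|T|\le k}Q_T(\mathbf a_T)\Big\},$$

where $T$ ranges over sets of agents. The framework of [1] alternates a least-squares fit with the backup $V(s)=\max_{\mathbf a}Q(s,\mathbf a)$. Raising the order does not make it stable.

**Proposition 1.** For every $1\le k<n$, there is a two-state MMDP in which order-$k$ FQI with greedy maximization and uniform data diverges to infinity.

We therefore change the maximization step.

**Definition 1 (Spectral Maximization).** For $d\ge0$, let

$$\operatorname{smax}_dQ(s)=\max\Big\{\mathbb E_{\mu(\cdot|s)}\big[g(\mathbf a)^2Q(s,\mathbf a)\big]\;:\;g\in\mathcal Q_d,\ \mathbb E_{\mu(\cdot|s)}g^2=1\Big\}.$$

A maximizer $g$ defines the *spectral policy* $\mu(\mathbf a|s)g(\mathbf a)^2$.

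In an orthonormal basis $(e_j)$ of $\mathcal Q_d\subset L^2(\mu(\cdot|s))$, this value is the top eigenvalue of the matrix $(\mathbb E[Qe_je_l])_{j,l}$. The matrix has at most $(nA+1)^d$ rows.

> **Algorithm 1: FQI with Spectral Maximization (FQI-SM), order $k=2d$**
>
> 1. Choose a bounded $V^{(0)}$.
> 2. For $t=0,1,\dots$, compute
> $$Q^{(t+1)}\in\arg\min_{Q(s,\cdot)\in\mathcal Q_{2d}}\mathbb E_D\big(R+\gamma V^{(t)}(s')-Q(s,\mathbf a)\big)^2,\qquad V^{(t+1)}=\operatorname{smax}_dQ^{(t+1)}.$$

**Theorem 1.** For every MMDP, data distribution and $d$, the update $V^{(t)}\mapsto V^{(t+1)}$ is a $\gamma$-contraction in the supremum norm. Its fixed point $V_d$ is exactly the value of the corresponding spectral policy $\pi_d$. Moreover,

$$V^\mu=V_0\le V_1\le\dots\le V_n,$$

and $V_n=V^*$ if $\mu$ has full support.

The reason is that $g^2$ has order at most $2d$, so it is orthogonal to the regression residual. The fitted function can be wrong at every joint action and still evaluate every policy $\mu g^2$ exactly. All proofs are in the Appendix.

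**Odd Orders.** At order $2d+1$, the contraction argument also applies to the weights $\mathbb 1[a_i=b]\,g^2$. For VDN under Assumption 1, the greedy backup adds the best advantages of *all* agents to the baseline. The stable backup adds only the largest one.

**Relation to Prior Work.** Optimizing over squared polynomial densities by an eigenvalue computation is Lasserre's measure-based hierarchy [15]. Slot and Laurent [16] analyze it for low-degree objectives on the Boolean cube. The link between averaging and stable FQI is due to Gordon [17]. Here the hierarchy is used to cancel the misspecification of a factorized critic.

## 5 Multi-Agent Q-Learning with Order-$k$ Value Factorization

### 5.1 Twice the Number of Deviating Agents Is Sufficient

**Definition 2 (Deviation Count).** For decentralized $\pi$ and $\mu$, let $\beta_i(s)=\sum_a\sqrt{\pi_i(a|s)\mu_i(a|s)}$. Let $K_s$ be a sum of independent Bernoulli variables with means $1-\beta_i(s)^2$, and set

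$$\tau_d(\pi)=\mathbb E_{s\sim\rho^\pi}\Pr[K_s>d].$$

If $\pi$ is deterministic, $K_s$ is distributed as the number of agents whose logged action differs from $\pi(s)$. Definition 2 extends this count to stochastic policies.

**Theorem 2.** Under Assumption 1, every decentralized $\pi$ with $\rho^\pi\ll p_D$ satisfies

$$J(\pi_d)\ge J(\pi)-H\sqrt{\tau_d(\pi)}.\tag{2}$$

Let $0<\varepsilon<1/2$, $L=\ln C$ and $\ell=\ln(H/\varepsilon)$. If $C(\pi)\le C$ and

$$d\ge L+2\sqrt{L\ell}+3\ell,\tag{3}$$

then $H\sqrt{\tau_d(\pi)}\le\varepsilon$.

The proof approximates the square root of the policy ratio, $\sqrt{\pi/\mu}$, by a low-order function. It never approximates the value function.

Bound (2) can be much stronger than its consequence for $C$. Consider one state, uniform binary data, and a policy that gives each agent a bias of order $1/\sqrt n$. Such a policy can control a majority vote. Its concentrability is $e^{\Theta(\sqrt n)}$, but $\mathbb EK_s=O(1)$, so a constant order suffices.

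### 5.2 Twice the Number of Deviating Agents Is Necessary

**Definition 3 (Order-$k$ Learner).** An order-$k$ learner knows $p_D$, $\rho_0$, $\gamma$ and the exact law of $(s,\mathbf a_T,R,s')$ for every $|T|\le k$. It outputs a policy using unlimited computation.

Such a learner can compute every order-$k$ least-squares fit, under $p_D$, of every target depending on $(s,R,s')$. The definition therefore covers Algorithm 1 and any other backup rule applied to these fits.

**Theorem 3.** Let $0<p\le1/2$, $m=np$ and $0\le k\le2m-3m^{2/3}$. Suppose that $n$ agents independently log action 1 with probability $p$ and action 0 otherwise, and that one further agent logs a fair coin. There are two one-state tasks with the following properties.

- Each has a deterministic policy with return 1 and concentrability $2(1-p)^{-n}$.
- Every order-$k$ learner has expected return at most $1/2$ on one of them. This is the return of the behavior policy.

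These are $\epsilon$-greedy data in which about $m$ agents explore at each step. For fixed accuracy and discount, (2) shows that order $2m+O(\sqrt m)$ solves both tasks. The transition thus occurs at twice the expected number of exploring agents.

Let $k^*(C)$ be the least order at which some learner comes within $\varepsilon$ of every decentralized $\pi$ with $C(\pi)\le C$. The learner must succeed for all team sizes, all MMDPs with discount $\gamma$, and all data satisfying Assumption 1.

**Corollary 1 (Exact Order).** For fixed $0<\varepsilon<1/2$ and $\gamma$, as $C\to\infty$,

$$2\ln C-O\big((\ln C)^{2/3}\big)\;\le\;k^*(C)\;\le\;2\ln C+O\big((\ln C)^{1/2}\big).$$

**Remark on Assumptions.** The offline experiments of [1] use replay buffers, which mix several decentralized policies. Our guarantee extends to that case, but it fails for arbitrary correlations.

**Proposition 2.**

(a) Suppose $\mu(\cdot|s)$ is a mixture of $B$ decentralized policies with full support, and each transition records its component. Fit each component separately and back up the largest spectral maximum. This iteration is a $\gamma$-contraction. Its limiting policy is within $\varepsilon$ of every decentralized $\pi$ with $C(\pi)\le C$, provided (3) holds with $L=\ln(BC)$.

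(b) If either $\mu$ or the comparison policy may be arbitrarily correlated, then with $n+1$ agents every learner of order $n-1$ can be made to lose at least $1/6$, even for $C=4$.

**Relation to Prior Work.** What low-order marginals reveal about the event that no agent deviates is studied in approximate inclusion–exclusion [18] and limited independence [19]. Theorem 3 needs a perturbation that is also bounded pointwise relative to $\mu$. Its proof uses zero reflection and logarithmic derivatives, classical tools for inequalities of Erdős–Lax type [20].

## 6 Multi-Agent Q-Learning from Finite Datasets

### 6.1 A Quasi-Polynomial Algorithm for Arbitrary Tasks

Let $S=|\mathcal S|<\infty$, and suppose we have $N$ independent transitions $(s_j,\mathbf a_j,R_j,s'_j)$. The behavior policy is unknown. Let $\phi(\mathbf a)\in\mathbb R^M$ list the indicators $\mathbb 1[\mathbf a_T=\mathbf b_T]$ for $|T|\le d$, divided by $\sqrt M$. Then $M\le(nA+1)^d$ and $\|\phi\|\le1$. With $g_u=u^\top\phi$, define

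$$(\widehat{\mathcal T}V)(s)=\max_{u\ne0}\frac{\sum_{j:s_j=s}g_u(\mathbf a_j)^2\,\big(R_j+\gamma V(s'_j)\big)}{\sum_{j:s_j=s}g_u(\mathbf a_j)^2+N\lambda\|u\|^2}.\tag{4}$$

This is a generalized eigenvalue problem of size $M$. The ridge term provides pessimism.

Starting from zero, apply $\widehat{\mathcal T}$ a total of $t_0$ times, and take a maximizer $u$ in (4) at the final iterate. At state $s$, the policy $\hat\pi$ replays a joint action logged at $s$, choosing sample $j$ with probability proportional to $g_u(\mathbf a_j)^2$. If all these weights vanish, it acts arbitrarily.

Statistically, only coalitions of $d$ agents need to be covered. Define

$$C_d(\pi)=\max_{s,\,|T|\le d,\,\mathbf a_T}\rho^\pi(s,\mathbf a_T)/p_D(s,\mathbf a_T)\le C(\pi).$$

**Theorem 4.** Let Assumption 1 hold, and let $d,W\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Set

$$\xi=\frac{\varepsilon}{3H},\qquad\lambda=\frac{\xi^2}{3M^2WS},\qquad N\ge\frac{32S\ln(10/\delta)}{\xi^2\lambda^2},\qquad t_0\ge H\ln\frac3\varepsilon.$$

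With probability at least $1-\delta$, every decentralized $\pi$ with $C_d(\pi)\le W$ satisfies

$$J(\hat\pi)\ge J(\pi)-H\sqrt{\tau_d(\pi)}-\varepsilon.$$

Take $W=C$ and the least $d$ satisfying (3). Then $\hat\pi$ is within $2\varepsilon$ of the best decentralized policy with $C(\pi)\le C$. The number of samples and the running time are

$$\mathrm{poly}(S)\,(nA)^{O(\log(CH/\varepsilon))}\log(1/\delta),$$

counting an eigenvalue computation as a polynomial-time operation. This is polynomial in the number of agents for fixed $C$, $H$ and $\varepsilon$.

### 6.2 The Logarithmic Exponent Is Necessary

In *sparse parity with noise*, one must recover a nonzero $\theta\in\mathbb F_2^n$ of weight at most $\log_2n$. Each example is $(x,\langle x,\theta\rangle\oplus e)$, with $x$ uniform and independent noise $e\sim\mathrm{Bernoulli}(1/4)$. The best known algorithms take time $n^{\Theta(\log n)}$ [21], and this is conjectured to be necessary.

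**Theorem 5.** Consider one-state tasks with $\gamma=0$, binary actions and uniform data. Suppose an algorithm runs in time $t(n)$ and outputs a joint action whose expected reward is within $1/(40n)$ of that of every decentralized $\pi$ with $C(\pi)\le n$. Then sparse parity with noise can be solved in time $\mathrm{poly}(n)\,t(n)$.

Theorem 4 achieves $t(n)=n^{O(\log n)}$. Under the conjecture, no algorithm, factorized or otherwise, achieves $n^{o(\log n)}$.

### 6.3 Function Approximation over States

In large state spaces, the terms $Q_T(s,\mathbf a_T)$ are produced by a function approximator and the regression is inexact. Suppose $\mu$ is known. Run Algorithm 1 from $V^{(0)}=0$ with any order-$2d$ fits, and clip each $V^{(t)}$ to $[0,H]$. Let $\hat\pi$ play the spectral policies of $Q^{(t_0)},\dots,Q^{(1)}$ in that order, and act arbitrarily afterwards.

**Theorem 6.** Let Assumption 1 hold with $\mu_i(a|s)\ge p>0$. Suppose that, under every policy and at every time, the state distribution is at most $C_{\mathcal S}\,\nu$. Suppose also that each fit has squared loss within $\zeta^2$ of the minimum in Algorithm 1. Then

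$$J(\hat\pi)\ge J(\pi_d)-\gamma^{t_0}-2\sqrt{C_{\mathcal S}}\,(3/\sqrt p)^d\,\zeta.$$

The bound has no explicit dependence on $n$ or $|\mathcal S|$. Classical FQI bounds [22] also charge the distance from Bellman backups to the function class. Here the distance to $\mathcal Q_{2d}$ is not charged at all.

## 7 Conclusion

A factorized critic need not represent the task in order to optimize it. With spectral maximization, offline FQI always converges, and the order needed to match covered decentralized policies is $(2+o(1))\ln C$. We end with three limitations.

**Partial Observability.** Our policies use the fact that all agents know the state. The analysis does not cover general Dec-POMDPs.

**Nonlinear Mixing.** Theorem 3 concerns information carried by order-$k$ marginals. Nonlinear mixers such as QMIX can extract other information, although Theorem 5 still applies to them.

**Practical Realization.** We report no experiments and have not optimized the sample bound. Parameterizing $g$ by a sparse coordination graph is a natural next step.

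## A Omitted Proofs in Section 4

### A.1 Proof of Proposition 1

Use binary actions. Let $G\in\mathcal Q_k$ be the function with $\mathbb E[Gf]=f(\mathbf 0)$ for all $f\in\mathcal Q_k$, under the uniform distribution. Then $\mathbb EG=1$, and the least-squares fit of any target $y$ has value $\mathbb E[Gy]$ at $\mathbf 0$.

If $G\ge0$, taking $f=\sum_ia_i$ shows that $G$ is supported on $\mathbf 0$. Then $G$ correlates with the parity of all $n$ actions, which is impossible for $k<n$. So $G$ takes a negative value, and $c=\mathbb E\max(G,0)>1$.

Let $s_0$ be absorbing with reward 0. State $s_1$ gives reward 1, returns to itself if $G(\mathbf a)>0$, and otherwise leads to $s_0$. From zero initialization, $V^{(t)}(s_0)=0$ and $V^{(t+1)}(s_1)\ge1+\gamma cV^{(t)}(s_1)$. This diverges for $\gamma\in[1/c,1)$. ∎

### A.2 Proof of Theorem 1

At each state, the fit $Q(s,\cdot)$ is the orthogonal projection of $y^V(s,\cdot)$ onto $\mathcal Q_{2d}$ in $L^2(\mu(\cdot|s))$. For $g\in\mathcal Q_d$ we have $g^2\in\mathcal Q_{2d}$, so $\mathbb E[g^2Q]=\mathbb E[g^2y^V]$. The update is therefore

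$$V(s)\leftarrow\max_{q\in\Delta_d(s)}\mathbb E_q\,y^V(s,\cdot),\qquad\Delta_d(s)=\{\mu(\cdot|s)g^2:g\in\mathcal Q_d,\ \mathbb Eg^2=1\}.\tag{5}$$

Each $\Delta_d(s)$ is a compact set of probability distributions. Hence (5) is a $\gamma$-contraction. Its fixed point satisfies $V_d=\mathcal T^{\pi_d}V_d$, and it is the optimal value among policies that choose from these sets.

The sets increase with $d$. The set $\Delta_0(s)$ contains only $\mu(\cdot|s)$, while $\Delta_n(s)$ contains every distribution on its support. ∎

## B Omitted Proofs in Section 5

### B.1 Truncating the Square Root of a Product Density

Fix a state and suppress it from the notation. Let $\pi\ll\mu$ be product distributions, and put $\psi_i=\sqrt{\pi_i/\mu_i}$ and $\tau=\Pr[K>d]$. Each $\beta_i$ is positive, so $\tau<1$.

**Lemma 1.** The function

$$g=\sum_{|T|\le d}\ \prod_{i\in T}(\psi_i-\beta_i)\prod_{i\notin T}\beta_i\ \in\mathcal Q_d\tag{6}$$

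satisfies $\mathbb E_\mu g^2=1-\tau$. The distribution $q=\mu g^2/(1-\tau)$ is within total variation distance $\sqrt\tau$ of $\pi$.

*Proof.* Under $\mu$, the $\psi_i$ are independent, with mean $\beta_i$ and variance $1-\beta_i^2$. Summing the terms of (6) over all $T$ gives $\psi=\prod_i\psi_i$. This is its Hoeffding decomposition [23, Chapter 8]. The terms are orthogonal, and term $T$ has squared norm

$$\prod_{i\in T}(1-\beta_i^2)\prod_{i\notin T}\beta_i^2.$$

This is the probability that exactly the Bernoulli variables in $T$ equal one. Thus $\mathbb Eg^2=\mathbb E[g\psi]=1-\tau$.

The unit vectors $f=g/\|g\|_2$ and $\psi$ have inner product $\sqrt{1-\tau}$. By Cauchy–Schwarz,

$$\tfrac12\mathbb E|f^2-\psi^2|\le\tfrac12\|f-\psi\|_2\|f+\psi\|_2=\sqrt\tau.\qquad∎$$

### B.2 Proof of Theorem 2

Write $\tau_s=\Pr[K_s>d]$. Since $y^{V_d}\in[0,H]$, equation (5) and Lemma 1 give $(\mathcal T^\pi V_d-V_d)(s)\le H\sqrt{\tau_s}$ whenever $\rho^\pi(s)>0$. Identity (1) and Jensen's inequality prove (2).

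Now suppose $C(\pi)\le C$, and put $C_s=C\nu(s)/\rho^\pi(s)$. Then $\pi(\cdot|s)\le C_s\mu(\cdot|s)$ and $\mathbb E_{\rho^\pi}C_s\le C$. Consequently,

$$\prod_i\beta_i(s)=\sum_{\mathbf a}\sqrt{\pi(\mathbf a|s)\mu(\mathbf a|s)}\ge C_s^{-1/2},\qquad\mathbb EK_s\le-\sum_i\ln\beta_i(s)^2\le\ln C_s.\tag{7}$$

For $0<x\le1$, we have $\mathbb E(1+x)^{K_s}\le e^{x\mathbb EK_s}\le C_s^x$. The inequalities of Markov and Jensen give

$$\tau_d(\pi)\le C^x(1+x)^{-d}.$$

Since $\ln(1+x)\ge2x/(2+x)$, the right side is at most $e^{-2\ell}=(\varepsilon/H)^2$ once

$$d\ge L+\ell+xL/2+2\ell/x.$$

If $L>4\ell$, take $x=2\sqrt{\ell/L}$. Otherwise take $x=1$ and use $L/2\le\sqrt{L\ell}$. In both cases (3) suffices. ∎

### B.3 Low-Order Functions Cannot Concentrate on the Greedy Action

**Lemma 2.** Let $\mu=\mathrm{Bernoulli}(p)^{\otimes n}$, with $p,m,k$ as in Theorem 3. Every $h\in\mathcal Q_k$ satisfies

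$$\mu(\mathbf 0)|h(\mathbf 0)|\le\tfrac12\mathbb E_\mu|h|.$$

*Proof.* Assume $h(\mathbf 0)\ne0$ and $\mathbb E|h|=1$. Note that $k<n$. Define

$$F(z)=\mathbb E_\mu\big[z^{\sum_ia_i}h(\mathbf a)\big].$$

Then $F(0)=\mu(\mathbf 0)h(\mathbf 0)$, and $|F|\le1$ on the closed unit disc. Each term of $h$ ignores at least $n-k$ agents, so

$$F(z)=(1-p+pz)^{n-k}G(z),\qquad\deg G\le k.$$

Because $p\le1/2$, the first factor has no zero in the open disc. For each zero $\alpha$ of $G$ in the open disc, replace the factor $z-\alpha$ by $1-\bar\alpha z$. This preserves $|F|$ on the unit circle, preserves the displayed form, and increases $|F(0)|$. We may therefore assume that all zeros of $G$ satisfy $|\alpha|\ge1$. Then $U=-\ln|F|$ is nonnegative and harmonic in the open disc.

Put $\eta=3m^{-1/3}$, so that $k\le(2-\eta)m$ and $\eta\le2$. Let $x=1-\eta/2$ and $b=1+x$. We bound the derivative of $U$ along the real axis at $-x$ in two ways.

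First, the set of $\alpha$ with $\operatorname{Re}\frac1{x+\alpha}>\frac1b$ is the open disc with diameter $[-x,1]$. It lies inside the open unit disc, so it contains no zero of $G$. Hence

$$-U'(-x)=\operatorname{Re}\frac{F'(-x)}{F(-x)}\ge\frac{(n-k)p}{1-pb}-\frac kb=\frac{bm-k}{b(1-pb)}\ge\frac{\eta m}4.$$

The last step uses $bm-k\ge\eta m/2$ and $0<b(1-pb)\le2$.

Second, a nonnegative harmonic function is the Poisson integral of a positive measure. For real $t\in(-1,1)$, this gives $U(t)=U(0)+\sum_{j\ge1}c_jt^j$ with $|c_j|\le2U(0)$. Thus

$$|U'(-x)|\le\frac{2U(0)}{(1-x)^2}=\frac{8U(0)}{\eta^2}.$$

Together, the two bounds give $U(0)\ge\eta^3m/32=27/32>\ln2$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

**A pair of indistinguishable tasks.** Let $\mu$ be any distribution on $\{0,1\}^n$, and let $f$ with $|f|\le1$ be orthogonal to $\mathcal Q_k$ in $L^2(\mu)$. Add an agent that logs an independent uniform $a_0\in\{\pm1\}$. Consider the two one-state tasks with Bernoulli rewards of means

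$$r_\pm(a_0,\mathbf a)=\tfrac12\big(1\pm a_0f(\mathbf a)\big).\tag{8}$$

Given the logged actions of any $k$ agents, the reward is a fair coin in both tasks. An order-$k$ learner therefore has the same output distribution in both. Since $r_++r_-=1$, its expected return is at most $1/2$ in one of them.

On the other hand, let the original agents play any distribution $\sigma$. Choosing the better constant $a_0$ gives return $\frac12(1+|\mathbb E_\sigma f|)$ in each task.

**Proof of Theorem 3.** Lemma 2 states that

$$\mu(\mathbf 0)|h(\mathbf 0)|\le\sum_{\mathbf a\ne\mathbf 0}\mu(\mathbf a)|h(\mathbf a)|\qquad(h\in\mathcal Q_k).$$

So the map sending the restriction of $h$ to $\{\mathbf a\ne\mathbf 0\}$ to the number $-\mu(\mathbf 0)h(\mathbf 0)$ is a well-defined linear functional of $L^1(\mu)$ norm at most one. By Hahn–Banach, it is represented by a function $f$ on $\{\mathbf a\ne\mathbf 0\}$ with $|f|\le1$.

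Set $f(\mathbf 0)=1$. Then $f$ is orthogonal to $\mathcal Q_k$. Apply (8) with $\sigma$ the point mass at $\mathbf 0$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2 with $k=2d$. For the lower bound, take $m=\ln(C/3)\ge1$, $n\ge3m^2$ and $p=m/n$. Since $-\ln(1-p)\le p+p^2$, the concentrability in Theorem 3 is at most $2e^{m+1/3}\le C$. ∎

### B.5 Proof of Proposition 2

(a) The update is (5) with the union of the components' sets $\Delta_d(s)$, so it is a $\gamma$-contraction. At a state with $\pi\le C_s\sum_bw_b\mu^b$,

$$1\le\sum_{\mathbf a}\sqrt{\pi(\mathbf a)\,C_s\sum_bw_b\mu^b(\mathbf a)}\le\sqrt{C_s}\sum_b\sqrt{w_b}\sum_{\mathbf a}\sqrt{\pi(\mathbf a)\mu^b(\mathbf a)}.$$

As $\sum_b\sqrt{w_b}\le\sqrt B$, some component of positive weight satisfies (7) with $BC_s$ in place of $C_s$. Use that component at state $s$ in the proof of Theorem 2.

(b) Let $\chi(\mathbf a)=(-1)^{\sum_ia_i}$, and apply (8) with $k=n-1$.

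For correlated data, take $\mu=2^{-n}(1+\chi/2)$, $f=\chi/(2+\chi)$ and $\sigma$ uniform. Then $\mu f=2^{-n-1}\chi$, which gives orthogonality, and $\mathbb E_\sigma f=-1/3$.

For a correlated comparison policy, take $\mu$ uniform, $f=\chi$ and $\sigma$ uniform on $\{\chi=1\}$. In both cases the concentrability is 4. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 4

**Concentration.** Let $\Phi_{j,s}=\mathbb 1[s_j=s]\phi(\mathbf a_j)\phi(\mathbf a_j)^\top$. Define

$$\hat\Sigma_s=\frac1N\sum_j\Phi_{j,s},\qquad\hat Y^V_s=\frac1N\sum_j\big(R_j+\gamma V(s_j')\big)\Phi_{j,s},\qquad\tilde Y^V_s=\frac1N\sum_jy^V(s,\mathbf a_j)\Phi_{j,s}.$$

Let $\Sigma_s$ and $Y_s^V$ be the expectations of the first two, for fixed $V$.

The array $\Phi_j=(\Phi_{j,s})_s$ has Euclidean norm at most one. Consider the centered versions of $\Phi_j$, $R_j\Phi_j$ and $e_{s_j'}\otimes\Phi_j$, together with

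$$(R_j-r(s_j,\mathbf a_j))\Phi_j\qquad\text{and}\qquad(e_{s'_j}-P(\cdot|s_j,\mathbf a_j))\otimes\Phi_j.$$

Each of these five sequences is independent, has mean zero, and is bounded in norm by 2. By Hoeffding's inequality in Hilbert space [24, Theorem 3.5], the average of such a sequence has norm above $x$ with probability at most $2e^{-Nx^2/8}$.

Take $x=\xi\lambda/(2\sqrt S)$, and note that $\|V\|_2\le H\sqrt S$ for $V\in[0,H]^S$. With probability at least $1-\delta$, for all $s$ and all such $V$, the following operator-norm bounds hold:

$$\|\hat\Sigma_s-\Sigma_s\|\le\xi\lambda,\qquad\|\hat Y^V_s-Y^V_s\|\le\xi\lambda H,\qquad\|\hat Y^V_s-\tilde Y^V_s\|\le\xi\lambda H.\tag{9}$$

We work on this event.

**Convergence.** For fixed $u$, the quotient in (4) is affine in $V$, with nonnegative coefficients summing to at most $\gamma$. So $\widehat{\mathcal T}$ is a monotone $\gamma$-contraction that preserves $[0,H]^S$. Its iterates from zero increase to a fixed point $\hat V$, and $V^{(t_0)}\ge\hat V-\gamma^{t_0}H$.

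**The learned policy nearly attains its estimate.** Let $V=V^{(t_0)}$, and let $u$ be the maximizer at $s$. If $u^\top\hat\Sigma_su>0$, then (9) gives

$$(\mathcal T^{\hat\pi}V)(s)=\frac{u^\top\tilde Y_s^Vu}{u^\top\hat\Sigma_su}\ge\frac{u^\top\tilde Y_s^Vu}{u^\top(\hat\Sigma_s+\lambda I)u}\ge(\widehat{\mathcal T}V)(s)-\xi H\ge V(s)-\xi H.$$

Otherwise $(\widehat{\mathcal T}V)(s)=V(s)=0$, and the same conclusion holds. By (1),

$$J(\hat\pi)\ge(1-\gamma)\mathbb E_{\rho_0}\hat V-\gamma^{t_0}-\xi H.\tag{10}$$

**The estimate nearly dominates the comparison policy.** Fix $s$ with $\rho^\pi(s)>0$, and take $g$ and $q$ from Lemma 1. We have $|\psi_i-\beta_i|\le\max\psi_i$. Hence the coefficient in (6) of an indicator on coalition $T$ has square at most

$$\prod_{i\in T}\max_a\frac{\pi_i(a|s)}{\mu_i(a|s)}\le\frac{W\nu(s)}{\rho^\pi(s)}.$$

Indicators outside the support of $\mu$ receive coefficient zero. Thus $g=g_u$ on the support, with $\|u\|^2\le M^2W\nu(s)/\rho^\pi(s)$. Also $u^\top\Sigma_su=\nu(s)(1-\tau_s)$, so

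$$\omega:=\frac{\lambda\|u\|^2}{u^\top\Sigma_su}\le\frac{\xi^2}{3S\rho^\pi(s)(1-\tau_s)}.$$

Insert this $u$ in (4). Using (9) and $\hat V\ge0$,

$$\hat V(s)\ge\frac{\mathbb E_qy^{\hat V}-\omega H}{1+2\omega}\ge\mathbb E_qy^{\hat V}-3\omega H\ge(\mathcal T^\pi\hat V)(s)-H(\sqrt{\tau_s}+3\omega).$$

The gap $(\mathcal T^\pi\hat V-\hat V)(s)$ is also at most $H$. Since $1-\sqrt{\tau_s}\le1-\tau_s$ and $\min(a,b)\le\sqrt{ab}$,

$$\frac{(\mathcal T^\pi\hat V-\hat V)(s)}H\le\sqrt{\tau_s}+\min\{1-\tau_s,3\omega\}\le\sqrt{\tau_s}+\frac{\xi}{\sqrt{S\rho^\pi(s)}}.$$

Average over $\rho^\pi$ and use $\sum_s\sqrt{\rho^\pi(s)}\le\sqrt S$. Identity (1) gives

$$(1-\gamma)\mathbb E_{\rho_0}\hat V\ge J(\pi)-H\sqrt{\tau_d(\pi)}-\xi H.$$

Combine this with (10) and $2\xi H+\gamma^{t_0}\le\varepsilon$. ∎

### C.2 Proof of Theorem 5

Draw $v\in\mathbb F_2^n$ uniformly. Convert each parity example $(x,b)$ into the joint action $x\oplus v$ with reward $1-b$. These are uniform data for the task

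$$r(\mathbf a)=\tfrac34-\tfrac12\,\mathbb 1[\langle\mathbf a\oplus v,\theta\rangle=1].$$

Consider the policy that plays $v_i$ on the support of $\theta$ and is uniform elsewhere. It has return $3/4$ and concentrability at most $n$. So the algorithm's output $\hat{\mathbf a}$ yields a vector $z=\hat{\mathbf a}\oplus v$ with

$$\Pr[\langle z,\theta\rangle=1]\le\frac1{20n}.$$

The law of the dataset depends on $v$ only through $\langle v,\theta\rangle$. Given this bit and $\hat{\mathbf a}$, the vector $v$ is therefore uniform on a coset of $\theta^\perp$. Hence, conditionally on $z\in\theta^\perp$, the vector $z$ is uniform on $\theta^\perp$.

Repeat independently $2n$ times. With probability at least $9/10-2^{-n}$, all the vectors lie in $\theta^\perp$ and span it. Gaussian elimination then recovers $\theta$. ∎

### C.3 Proof of Theorem 6

We use hypercontractivity in the following form [23, Theorem 10.21]. If every atom of every factor of a product distribution has probability at least $p$, then

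$$\|g\|_4\le(\sqrt3\,p^{-1/4})^d\|g\|_2\qquad(g\in\mathcal Q_d).$$

Let $\bar Q^{(t+1)}$ be the exact fit to $y^{V^{(t)}}$, and set

$$e_t(s)=(3/\sqrt p)^d\,\big\|Q^{(t+1)}(s,\cdot)-\bar Q^{(t+1)}(s,\cdot)\big\|_{L^2(\mu(\cdot|s))}.$$

By the orthogonality in A.2, Cauchy–Schwarz and hypercontractivity, every $q\in\Delta_d(s)$ satisfies

$$\big|\mathbb E_qQ^{(t+1)}-\mathbb E_qy^{V^{(t)}}\big|\le e_t(s).$$

Let $\sigma_t$ be the spectral policy of $Q^{(t+1)}$. Since $y^{V^{(t)}}\in[0,H]$, the following inequalities hold both before and after clipping:

$$\mathcal T^{\pi_d}V^{(t)}-e_t\le V^{(t+1)}\le\mathcal T^{\sigma_t}V^{(t)}+e_t.$$

By Pythagoras, the excess loss equals $\|Q^{(t+1)}-\bar Q^{(t+1)}\|^2_{L^2(p_D)}$. Under any reachable state distribution, the mean of $e_t$ is therefore at most $\bar e=\sqrt{C_{\mathcal S}}(3/\sqrt p)^d\zeta$.

Unrolling both inequalities from $V^{(0)}=0$ gives

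$$J(\pi_d)-\gamma^{t_0}-\bar e\le(1-\gamma)\mathbb E_{\rho_0}V^{(t_0)}\le J(\hat\pi)+\bar e.\qquad∎$$
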